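# Minimum Cost Flow in Õ(n^{1/3}) Rounds of the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that computes an exact minimum cost maximum flow in Õ(n^{1/3}) rounds of the Congested Clique, for simple n-vertex directed graphs with polynomially bounded integer capacities and costs. This improves on the Õ(√n) bound of Forster and de Vos. The algorithm only broadcasts, and it uses O(n log n) bits per round in total, like the Broadcast Congested Clique. Unlike that model, it divides this budget unevenly among the vertices. If every vertex is limited to B log n bits per round, it takes Õ(√(n/B)) rounds. It also yields an insertion-only streaming algorithm with Õ(n^{1/3}) passes and Õ(n^{4/3}) space. Local computation is unrestricted in all of these results.

## 1 Introduction

In the *Congested Clique* [LPPP05], each vertex of the input graph is a processor that knows its incident edges. In every round it may send O(log n) bits to every other processor. In the *Broadcast Congested Clique* (BCC) [DKO14], it must send the same message to everybody, so a round appends O(n log n) bits to a shared blackboard. We also consider a model between the two, the *pooled BCC*. Here too a round appends O(n log n) bits, but the vertices may divide them as they like.

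Forster and de Vos [FV22] solved minimum cost maximum flow in Õ(√n) BCC rounds. They built a Laplacian solver for the model and used it to run the interior point method of Lee and Sidford [LS14]. Their round complexity is the iteration count of that method, and they asked whether a lower bound could be proved. To our knowledge, Õ(√n) is also the best published bound for general capacities in the Congested Clique. Faster algebraic algorithms are known there for special cases such as maximum matching [LG16].

The same iteration count governs streaming. Van den Brand, Song and Weng [BSW26] compute minimum cost flows with Õ(√n) passes and Õ(n^{3/2}) space. For simpler problems, Hoppenworth, Li, Mahabadi and Tarnawski [HLMT26] recently went below √n. With Õ(n) space, they solve reachability and shortest paths with nonnegative weights in n^{1/3+o(1)} passes, and bipartite matching in n^{2/3+o(1)} passes.

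**Our contributions.** We show that the general flow problem can be solved in far fewer rounds than the interior point method has iterations, with no more total bandwidth than [FV22] uses.

Throughout, the input is a simple directed graph with integer capacities in [1, M] and integer costs in [−M, M]. The notation Õ hides factors polynomial in log(nM). As usual in these models, local computation is free. At the end, both endpoints of each edge know its flow.

**Theorem 1.1.** *A minimum cost maximum s-t flow can be computed with high probability in Õ(n^{1/3}) rounds of the pooled BCC, and in Õ(n^{1/3}) rounds of the Congested Clique.*

This is one point on a trade-off. Our algorithm is a sequence of *steps*, in each of which the vertices write on the blackboard. Its *volume* is the total number of bits written. Its *peak load* is the sum, over all steps, of the largest number of bits written by one vertex in that step.

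**Theorem 1.2.** *For every integer 1 ≤ R ≤ √n, a minimum cost maximum s-t flow can be computed with high probability in Õ(R) steps, with volume Õ(nR + n²/R²) and peak load Õ(n/R).*

**Corollary 1.3.** *A minimum cost maximum s-t flow can be computed with high probability*

1. *in Õ(√(n/B)) rounds of the BCC with messages of B log n bits, for every 1 ≤ B ≤ n;*
2. *in Õ(R) passes over an insertion-only edge stream, keeping Õ(n²/R²) bits between consecutive edges, for every 1 ≤ R ≤ n^{1/3}. The flow on each edge is reported when it arrives in the last pass.*

For R = n^{1/3}, the second part improves both the passes and the space of [BSW26]. For B = 1, the first part only recovers the bound of [FV22]. We do not improve that bound when every vertex is limited to O(log n) broadcast bits per round.

**Overview.** We optimize vertex potentials and halve the error in each of O(log(nM)) phases. A phase starts from a *frame*, which divides the edges into polylogarithmically many classes. Each class has its own unit of length and its own estimate of the optimal potentials. On average, the estimate is off by Õ(1) units per vertex. Section 4 obtains the next frame by placing a logarithmic barrier on Õ(n) sampled edges.

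The main work is in Section 3. There, R Laplacian-type iterations handle all potentials that move by at most R units. We cut larger movements off, which causes violations of flow conservation. Scale flows so that each vertex can tolerate a violation of 1. Up to logarithmic factors, the argument then runs as follows.

- The violations in one iteration sum to n/R.
- We spread each violation over k neighbors. One iteration then contributes at most n/(R²k) to the average violation at any vertex, so k = n/R² suffices.
- A vertex that exhausts its tolerance publishes its edges, which are treated exactly from then on. Only n/R vertices do this.
- In a class whose degrees exceed n/R, the spreading is so effective that no vertex does it.

Hence only Õ(n²/R²) edges are published.

Several ingredients are borrowed. The Newton step follows the box-constrained Newton methods for matrix scaling [CMTV17, ALOW17], and its analysis uses the be-the-leader inequality [KV05]. Treating a few overloaded elements separately is in the spirit of width reduction [CKMST11]. The sampling in Section 4 is in the spirit of Clarkson [Cla95], and it serves the purpose that weighted barriers serve in [LS14]. Publishing few edges per vertex to save rounds is familiar from shortest paths [Nan14]. What is new is the combination of frames, cutting off and spreading, which makes such savings possible for capacitated flows.

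## 2 Preliminaries

We write z₊ = max(z, 0) and z₋ = max(−z, 0).

### 2.1 Models

We may assume that V = {1, …, n}. We may also assume log M ≤ n, since otherwise each vertex can write its whole input with Õ(1) bits.

A quantity is *public* if the blackboard determines it. Public quantities may be real numbers, because every vertex computes them for itself, with ties broken canonically. An *edge quantity* is determined by the blackboard together with the endpoints, capacity and cost of the edge. Apart from writing a random seed, we use three kinds of steps.

- **Summing.** Each vertex writes Õ(1) sums of edge quantities over its incident edges. The summands are fixed-point numbers with Õ(1) bits.
- **Publishing.** All edges selected by an edge quantity, or a random sample of them, are written on the blackboard.
- **Sparsifying.** A spectral sparsifier is written for a graph on Õ(1) copies of each vertex. Its edges come from input edges, and their weights are edge quantities.

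Any set of N edges can be published with peak load Õ(√N). Indeed, the vertices first write their degrees in the set, and then each edge is written by its endpoint of smaller degree.

### 2.2 Sparsifiers and Expanders

**Theorem 2.1** ([FV22, Theorem 1.2 and Section 3.3]). *Consider an n-vertex graph with positive integer weights at most U and Laplacian 𝓛. In polylog(nU) BCC rounds, with high probability, all vertices can learn a graph with Õ(n) edges whose Laplacian 𝓛′ satisfies ½𝓛′ ≼ 𝓛 ≼ (3/2)𝓛′.*

Thus a sparsifying step amounts to Õ(1) BCC rounds. We also need a standard form of expander decomposition.

**Lemma 2.2.** *Let H be a nonempty multiset of edges on V. There is a partition 𝒫 of V, with at least half of H inside parts, such that the following holds. For every z ∈ ℝ^V there are numbers h_P ∈ [min z, max z], P ∈ 𝒫, with*

$$\sum_{P\in\mathcal P}\sum_{v\in P}\deg_H(v)\,|z_v-h_P|\le 4\log_2(2|H|)\sum_{vw\in H}|z_v-z_w|.$$

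*Proof.* Let λ = 1/(4 log₂(2|H|)), and let vol denote the sum of H-degrees. Start from the partition {V}. While some part P has a subset S with fewer than λ·min(vol S, vol(P∖S)) edges to P∖S, split P. Charge the cut edges to the side of smaller volume. Each unit of volume is charged at most log₂(2|H|) times, so at most |H|/2 edges are cut.

Let h_P be a degree-weighted median of z on P. Then Σ_{v∈P} deg_H(v)|z_v − h_P| is the integral, over all thresholds, of the smaller volume of the threshold cut of P. That volume is at most 1/λ times the number of edges across the cut. Integrating gives the claim. ∎

### 2.3 Flow Problems

Add an edge from t to s with capacity nM and cost −nM. A minimum cost circulation in the new graph gives a minimum cost maximum flow. At most three edges now join any pair of vertices.

We first make the optimum unique, as in [DS08]. The proof uses the argument of Klivans and Spielman [KS01], so that a short seed suffices.

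**Lemma 2.3.** *After each vertex writes O(log(nM)) random bits, the costs can be replaced by integer edge quantities of magnitude (nM)^{O(1)} with the following property. With probability at least 9/10, the optimal circulation is unique and is also optimal for the original costs.*

*Proof.* Label the edges by distinct numbers λ_e ≤ n² + 1 derived from their endpoints, reserving one label for the added edge. Fix a prime p = O(n²) larger than all labels, and put v_e = (λ_e^j mod p)_{0≤j<n}. By the Vandermonde determinant, any n or fewer of these vectors are linearly independent modulo p.

Let U be the total capacity. Each vertex chooses one coordinate of a uniformly random ξ ∈ {1, …, 10nUp}ⁿ. Multiply all costs by 10(nUp)² + 1, and add ⟨ξ, v_e⟩ to the cost of e. Integral optima for the new costs are optimal for the old ones.

As a function of one coordinate ξ_j, the optimal value is concave and piecewise linear, with integer slopes in [0, Up]. It therefore has at most Up breakpoints. With probability at least 9/10, no coordinate lies at a breakpoint. In that case all optimal integral circulations x have the same vector Σ x_e v_e.

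If there were two optimal integral circulations, cycle decomposition would give two that differ by one unit on a simple cycle. This contradicts linear independence. Since the circulation polytope is integral, the optimum is unique. ∎

From now on u_e and c_e are the capacities and the new costs, and x\* is the unique optimum. Fix W = (nM)^{O(1)} that bounds n², the number of edges, and all u_e and |c_e|. Put

$$L=\lceil100\log_2W\rceil,\qquad \Lambda=L^{16},\qquad N=nL^4,\qquad \varepsilon=1/64,\qquad \mathcal Y=[-W^2,W^2]^V.$$

We take W larger than a suitable constant, so that L is large and Λ ≤ W. If there are at most N edges, we publish them all and are done. So assume there are more.

A *pseudoflow* is a vector x with 0 ≤ x ≤ u. For potentials y ∈ ℝ^V and an edge e = (v, w), let a_e(y) = y_w − y_v − c_e. Define

$$F(y)=\sum_e u_e\,a_e(y)_+,$$

$$\operatorname{gap}(x,y)=F(y)-\sum_e x_ea_e(y)=\sum_e\big[(u_e-x_e)\,a_e(y)_++x_e\,a_e(y)_-\big]\ge0 .$$

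With F\* = −cᵀx\*, we have F(y) − F\* = gap(x\*, y) for all y. Call an edge *free* if 0 < x\*_e < u_e.

**Lemma 2.4.** *The free edges form a forest. There is y\* ∈ 𝒴 with F(y\*) = F\* such that a_e(y\*) ≤ −1/n if x\*_e = 0, and a_e(y\*) ≥ 1/n if x\*_e = u_e.*

*Proof.* Consider the simple cycles in the residual graph of x\*, other than an edge followed by its own reverse. By uniqueness, each costs at least 1. A cycle of free edges could be traversed in both directions, so there is none.

Subtract 1/n from the cost of the residual arc of each non-free edge. No negative cycle arises. Let y\* be the distances from a new vertex joined to all others at cost zero. Then y\* ∈ 𝒴, the stated inequalities hold, and a_e(y\*) = 0 on free edges. Hence gap(x\*, y\*) = 0. ∎

We fix this y\*. It appears only in the analysis.

## 3 A Primal-Dual Solver

### 3.1 Frames

A *guess* is a pseudoflow x⁰ with x⁰_e ∈ {0, u_e} for all e. It turns each edge into an *arc*. If x⁰_e = 0, the arc has the direction of e and we put b_e = a_e. Otherwise it has the opposite direction and we put b_e = −a_e. In both cases b_e(y) equals y_head − y_tail plus a constant.

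The affine function ℓ(y) = Σ x⁰_e a_e(y) becomes public after one summing step. We have

$$F(y)=\ell(y)+\sum_eu_eb_e(y)_+,\qquad \operatorname{gap}(x^0,y)=\sum_eu_eb_e(y)_+ .$$

Starting from x⁰ and pushing f_e ∈ [0, u_e] along each arc gives a pseudoflow x with

$$\ell(y)+\sum_ef_eb_e(y)=F(y)-\operatorname{gap}(x,y).\tag{1}$$

A *class* C consists of a set of arcs A_C and a subset O_C of *owned* arcs. It also has four public parameters: a base point y^C ∈ 𝒴, a radius r_C, a size m_C ≤ W, and a partition 𝒫_C of V.

Within a class, each vertex has a *head port* for its incoming arcs and a *tail port* for its outgoing arcs. We write deg(i) for the number of arcs of A_C at port i, and we ignore ports of degree zero. Ports of different classes are distinct.

Let h assign a number h_{C,P} ∈ [−2W², 2W²] to every part P of every class C. For a port i of C at a vertex v ∈ P, define

$$w_i(y,h)=\pm\,(y_v-y^C_v-h_{C,P}),$$

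with the plus sign for head ports. When the class is clear, write γ_e = b_e(y^C). If e ∈ A_C lies inside a part and has ports i and j, then

$$b_e(y)=\gamma_e+w_i(y,h)+w_j(y,h).\tag{2}$$

**Definition 3.1.** A *g-frame* consists of a guess and J classes, where 1 ≤ J ≤ Λ. The guess and the class memberships are edge quantities. Each edge is owned by at most one class, and all unowned edges are public. Every class satisfies:

- **(F1)** n ≤ |A_C| ≤ m_C. Each arc of A_C lies inside a part of 𝒫_C. The capacities in A_C differ by at most a factor 2.
- **(F2)** r_C/2 < |γ_e| + g/(u_e m_C) ≤ r_C for all e ∈ A_C.
- **(F3)** Both ports of every owned arc have degree at least m_C/(Λn).

The frame is *accurate* if in addition:

- **(A1)** gap(x⁰, y\*) ≤ g, and F(y^C) ≤ F\* + g for all C.
- **(A2)** There is h\* such that the numbers w\*_i = w_i(y\*, h\*) satisfy, in every class,
$$\sum_i\big(\deg(i)+m_C/n\big)\,|w_i^*|\le\Lambda\, m_Cr_C.$$

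We will always have W⁻⁵/2 ≤ g ≤ W⁵. Since |b_e| ≤ 3W² on 𝒴, condition (F2) gives W⁻⁷/2 ≤ r_C ≤ 4W⁵.

The goal of this section is the following theorem. The function Π in it will be the barrier of Section 4.

**Theorem 3.2.** *Suppose we are given an accurate g-frame and an integer R with Λ² ≤ R ≤ W². Let Π be a public convex differentiable function with Π ≥ 0 on 𝒴 and Π(y\*) ≤ εg. Provided its sparsifying steps succeed, Algorithm 1 below computes a pseudoflow x̄, a public probability distribution on points y₁, …, y_R ∈ 𝒴, and public points y′, y″ ∈ 𝒴 such that:*

1. *gap(x̄, y\*) ≤ g/4;*
2. *𝔼y_t = 2y′ − y″, and F(y′), F(y″) ≤ F\* + g/2;*
3. *𝔼⟨∇Π(y_t), y_t − y\*⟩ ≤ g/4.*

*It takes Õ(R) steps, with volume Õ(nR + n²/R²) and peak load Õ(R + n/R).*

We use the parameters

$$\kappa=\frac{\varepsilon R}{J},\qquad \theta_C=\frac{\kappa\, r_C}{L},\qquad k=\Big\lceil\frac{\Lambda^5n}{R^2}\Big\rceil .$$

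Note that θ_C ≥ 8r_C. Flows are rounded to multiples of a power of two δ = 2^{−Θ(L)}. We take δ so small that every error of the form W^{O(1)}δ^{1/4} below is at most εg.

### 3.2 The Newton Step

Initially all owned arcs are *live*. The algorithm will *release* some of them, meaning that they are published and cease to be live. So all non-live arcs are public. A live arc is always regarded as belonging to the class that owns it. A port is *active* if it has a live arc, and U_i is the total capacity of the live arcs at port i.

A live arc e of class C has a state S_e, initially κγ_e, and a smoothed cost

$$\psi_e(s)=u_e\theta_C\ln\big(1+e^{s/\theta_C}\big).$$

This function is convex and satisfies

$$0\le\psi_e'\le u_e,\qquad |\psi_e'''|\le\psi_e''/\theta_C,\qquad 0\le\psi_e(s)-u_es_+\le u_e\theta_Ce^{-|s|/\theta_C}.\tag{3}$$

For each port we introduce a variable q_i ∈ [−θ_C, θ_C], a cut-off copy of w_i. For a live arc with ports i and j, put α_e = γ_e + q_i + q_j. The Newton step approximately minimizes Φ(y, h, q) + Ψ(q) over the boxes of y, h and q, where

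$$\Phi=\ell(y)+\Pi(y)+\sum_{e\text{ non-live}}u_eb_e(y)_++\sum_iU_i\big(w_i(y,h)-q_i\big)_+,\qquad \Psi=\sum_{e\text{ live}}\psi_e(S_e+\alpha_e).$$

The function Φ is public once the U_i have been written.

**Lemma 3.3.** *With one sparsifying step and O(L) summing steps, we can find public y, h, q in their boxes, public numbers σ_i ∈ [0, U_i], and flows f_e ∈ [0, u_e] with the following properties.*

(a) *For all ports, σ_i(w_i − q_i) = U_i(w_i − q_i)₊. For non-live arcs, f_e b_e(y) = u_e b_e(y)₊. For live arcs, f_e is ψ′_e(S_e + α_e) rounded down to a multiple of δ.*

(b) *The affine function 𝒜 = ℓ + Σ_{non-live} f_e b_e + Σ_i σ_i w_i satisfies*
$$\mathcal A(y,h)+\langle\nabla\Pi(y),y-y^*\rangle\le\mathcal A(y^*,h^*).$$

(c) *Let f(i) be the sum of f over the live arcs at port i. Put*
$$\beta_i=\sigma_i-f(i),\qquad \Delta_C=W^2\delta+\sum_{i\text{ in }C}|\beta_i|,\qquad \Gamma=\sum_C\theta_C\Delta_C.$$
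*Then Σ_i β_i q_i ≥ Γ − εg.*

*Proof.* After changing the signs of the tail ports, ∇²Ψ(q) is the Laplacian of the graph of live arcs on the ports, with weights ψ″_e. By (3), throughout the box these weights are within a factor e² of their values at q = 0. Round the weights at q = 0 down to multiples of δ, apply Theorem 2.1 after scaling by 1/δ, and undo the scaling and the sign change. Call the resulting matrix 𝓛′.

Put ν = δ^{1/4}, Ψ_ν = Ψ + ν‖q‖²/2, and Q = 12𝓛′ + 2νI. Then Q is public, and Q/200 ≼ ∇²Ψ_ν ≼ Q on the box.

Start with q⁰ = 0. Given q^l, one summing step gives a vector d^l within distance 2Wδ of ∇Ψ_ν(q^l). Let (y, h, q^{l+1}) minimize the public convex function

$$\Phi(y,h,q)+\langle d^l,q\rangle+\tfrac12\|q-q^l\|_Q^2$$

over the boxes. Then q^{l+1} is the image of q^l − Q⁻¹d^l under the proximal map of the convex function min_{y,h} Φ, restricted to the box. This map is nonexpansive in the Q-norm. The map q ↦ q − Q⁻¹∇Ψ_ν(q) contracts that norm by a factor 199/200. Hence

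$$\|q^{l+1}-q^l\|_Q\le\tfrac{199}{200}\|q^l-q^{l-1}\|_Q+4W\delta/\sqrt\nu .$$

After O(L) iterations, ‖q^{l+1} − q^l‖₂ ≤ W^{O(1)}δ^{3/4}. We return the last minimizer.

Its optimality conditions provide subgradients σ_i and f_e for the positive-part terms of Φ. These satisfy (a), and the conditions in (y, h) give (b). The conditions in q say that β̃ = σ − d^l − Q(q^{l+1} − q^l) is normal to the box. That is, β̃_i q_i = θ_C|β̃_i| for each port. Since ‖β − β̃‖₁ ≤ W^{O(1)}δ^{1/4}, we obtain (c). ∎

### 3.3 Spreading the Imbalance

The number β_i is the difference between the flow that the public problem assumes at port i and the flow that the live arcs carry there. We now replace these imbalances by errors that are small at every single port.

The algorithm will *flag* some ports. An arc of A_C at port i is *open for i* if its other port is not flagged. Open arcs need not be live or owned by C. We maintain this invariant:

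> Every active port is unflagged and has at least k open arcs.

In particular, all live arcs at an active port are open for it.

**Lemma 3.4.** *Assume the invariant. Fix a class C, and suppose each of its active ports has at least k_C open arcs. With O(1) summing steps, we can find f̂_e ∈ [0, u_e] for its live arcs and public numbers η_i ≥ 0 for its ports such that*

$$\sum_i\sigma_iw_i^*+\sum_{e\text{ live}}f_e\gamma_e\le\sum_{e\text{ live}}\hat f_e\,b_e(y^*)+\sum_i\eta_i|w_i^*|+\frac{\theta_C\Delta_C}{2}+\frac{\varepsilon g}{\Lambda}.\tag{4}$$

*Moreover, η_i = 0 at flagged ports, Σ_i η_i ≤ 5Δ_C, and η_i ≤ 40ΛΔ_C/(εk_C) for all i.*

*Proof.* If no port is active, take η = 0. Otherwise k_C ≤ W. Write Δ = Δ_C.

*Removing surplus.* For a live arc with ports i and j, let f′_e be f_e·min(1, σ_i/f(i), σ_j/f(j)), rounded down to a multiple of δ. If f_e = 0, put f′_e = 0. Then Σ(f_e − f′_e) ≤ Δ. The deficits d_i = σ_i − f′(i) satisfy

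$$0\le d_i\le U_i-f'(i),\qquad \sum_id_i\le3\Delta .$$

*Filling deficits.* The *room* of an arc e ∈ A_C is u_e − f′_e if e is a live arc of C, and zero otherwise. Let z_e be the room plus εu_e/Λ.

For an active port i, let ζ_i be d_i divided by the sum of z_e over its open arcs. That sum is at least U_i − f′(i), so ζ_i ≤ 1. Put ξ_{i,e} = ζ_i z_e if i is active and e is open for i, and ξ_{i,e} = 0 otherwise. Then Σ_e ξ_{i,e} = d_i at every port. Since z_e ≤ 2u_e and the capacities differ by at most a factor 2,

$$\xi_{i,e}\le\frac{4\Lambda d_i}{\varepsilon k_C}.$$

Extend f and f′ by zero to the arcs of A_C that are not live arcs of C. For e ∈ A_C with ports i and j, put

$$\tilde f_e=f'_e+\max(\xi_{i,e},\xi_{j,e}).$$

The added amount is a fraction of z_e. So f̃_e splits into a part f̂_e ∈ [0, u_e], which vanishes off the live arcs of C, and a remainder in [0, εu_e/Λ].

*The errors.* The sum of f̃ at port i exceeds σ_i by an amount between 0 and Σ_e ξ_{j,e}, where j denotes the other port of e. Let η_i be this last sum, with each term rounded up to a multiple of δ. It vanishes at flagged ports, and Σ η_i ≤ 3Δ + 2Wδ ≤ 5Δ. At most three arcs join two ports, so

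$$\eta_i\le\frac{12\Lambda}{\varepsilon k_C}\sum_jd_j+W\delta\le\frac{40\Lambda\Delta}{\varepsilon k_C}.$$

By (2), the left side of (4) is at most

$$\sum_{e\in A_C}\tilde f_e\,b_e(y^*)+\sum_{e\in A_C}(f_e-\tilde f_e)\gamma_e+\sum_i\eta_i|w_i^*|.$$

The remainders contribute at most (ε/Λ)·gap(x⁰, y\*) ≤ εg/Λ to the first sum. The second sum is at most 4Δr_C ≤ θ_CΔ/2. This proves (4).

The only sums needed are f(i), f′(i), η_i, and the capacity of the open arcs at each port. ∎

### 3.4 Main Algorithm

Each port has a *charge* χ_i, initially zero, and a tolerance

$$\tau_i=\frac{\varepsilon Rg\,\big(\deg(i)+m_C/n\big)}{\Lambda^2\,m_C\,r_C}.$$

**Algorithm 1.** For t = 1, …, R:

1. Flag every port with χ_i ≥ τ_i, and release its live arcs.
2. Release the live arcs of every port with fewer than k open arcs.
3. Apply Lemma 3.3, obtaining y_t, h_t, q, σ, f and Γ_t.
4. Apply Lemma 3.4 to every class. Let x_t be the pseudoflow obtained from x⁰ by pushing f̂ on live arcs and f on non-live arcs.
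5. Put ω_t = min(1, g/Γ_t). Add ω_tα_e to the state of every live arc, and add ω_tη_i to every charge.

Let Ω = Σω_t, and give iteration t probability ω_t/Ω. Let ȳ = 𝔼y_t, and let y° be the average of the J base points. Return this distribution together with

$$\bar x=\mathbb E\,x_t,\qquad y'=\tfrac78\bar y+\tfrac18y^\circ,\qquad y''=\tfrac34\bar y+\tfrac14y^\circ .$$

Releasing an arc does not change which arcs are open. So lines 1 and 2 establish the invariant at once, without any cascade.

**Lemma 3.5.** *At all times χ_i ≤ 2τ_i. Algorithm 1 satisfies the communication bounds of Theorem 3.2.*

*Proof.* We have ω_tΔ_C ≤ g/θ_C, θ_C ≥ εRr_C/(ΛL), and τ_i ≥ εRg/(Λ²nr_C). So Lemma 3.4 gives

$$\frac{\omega_t\eta_i}{\tau_i}\le\frac{40\Lambda^4Ln}{\varepsilon^3R^2k_C}\le\frac{k}{k_C}.\tag{5}$$

The invariant allows k_C = k. Since flagged ports receive no further charge, χ_i ≤ 2τ_i.

The charges in a class sum to at most 5Rg/θ_C, and each flagged port has charge at least τ_i. Therefore

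$$\sum_{i\text{ flagged in }C}\big(\deg(i)+m_C/n\big)\le\frac{5\Lambda^2m_Cr_C}{\varepsilon\theta_C}\le\frac{\Lambda^4m_C}{R}.\tag{6}$$

Suppose first that m_C > ΛnRk. As long as no port of C is flagged, (F3) allows a value k_C > Rk. By (5), each iteration then adds less than τ_i/R to χ_i. So no port of C is ever flagged, and none of its arcs is released.

If m_C ≤ ΛnRk, then by (6) line 1 releases at most Λ⁵nk arcs of C. Line 2 releases arcs at each port at most once, and fewer than k of them.

Hence Õ(nk) arcs are published in total. All other steps write Õ(1) bits per vertex, and there are Õ(R) steps. The volume is Õ(nR + n²/R²).

For the peak load, let an arc released in line 1 be written by the endpoint opposite to the newly flagged port. Each vertex then writes at most three arcs per flagged port. By (6), a class has at most Λ⁴n/R flagged ports. In line 2, each port writes its own arcs, which costs Õ(k) per iteration. The peak load is Õ(R + n/R + Rk) = Õ(R + n/R). ∎

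*Proof of Theorem 3.2.* Using the values of iteration t, define

$$V_t=\ell(y_t)+\sum_{e\text{ non-live}}u_eb_e(y_t)_++\sum_iU_i(w_i-q_i)_++\sum_{e\text{ live}}f_e\alpha_e,\qquad \pi_t=\langle\nabla\Pi(y_t),y_t-y^*\rangle .$$

We bound Σω_tV_t from both sides.

*Upper bound.* By Lemma 3.3(a),

$$V_t=\mathcal A(y_t,h_t)+\sum_{e\text{ live}}f_e\gamma_e-\sum_i\beta_iq_i .$$

Apply parts (b) and (c) of that lemma, then (4) for every class, and then (1). This gives

$$V_t+\pi_t+\Gamma_t/2\le F^*-\operatorname{gap}(x_t,y^*)+2\varepsilon g+\sum_i\eta_i|w_i^*|.$$

By Lemma 3.5 and (A2), the final charges satisfy Σχ_i|w\*_i| ≤ 2Στ_i|w\*_i| ≤ 2εRg. Hence

$$\sum_t\omega_t\big(V_t+\pi_t+\Gamma_t/2+\operatorname{gap}(x_t,y^*)\big)\le\Omega F^*+4\varepsilon Rg.\tag{7}$$

*Lower bound.* Recall that κJ = εR, and let

$$\hat y=\frac{\sum_t\omega_ty_t+\kappa\sum_Cy^C}{\Omega+\varepsilon R}.$$

Consider an arc e owned by C, with ports i and j, that is live in the iterations t ≤ t_e. Its final state is S_e = κγ_e + Σ_{t≤t_e} ω_tα_e. By (2),

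$$(\Omega+\varepsilon R)\,b_e(\hat y)=S_e+\sum_{t\le t_e}\omega_t\big[(w_i-q_i)+(w_j-q_j)\big]+\sum_{t>t_e}\omega_tb_e(y_t)+\kappa\sum_{C'\ne C}b_e(y^{C'}).\tag{8}$$

For a convex differentiable ψ and 0 ≤ ω ≤ 1, we have ψ(S + ωα) − ψ(S) ≤ ωαψ′(S + α). Summing this over the iterations and using (3) gives

$$u_e(S_e)_+\le\psi_e(S_e)\le\psi_e(\kappa\gamma_e)+\sum_{t\le t_e}\big(\omega_tf_e\alpha_e+\delta|\alpha_e|\big).$$

Over all arcs and iterations, the terms δ|α_e| sum to at most εRg.

By (3), ψ_e(κγ_e) exceeds κu_e(γ_e)₊ by at most (κu_e r_C/L)·exp(−L|γ_e|/r_C). There are two cases.

- If |γ_e| ≥ r_C/4, the excess is at most 4κW⁶e^{−L/4} ≤ κg/W.
- Otherwise (F2) gives u_e r_C < 4g/m_C, and the excess is at most 4κg/(Lm_C).

In both cases it is at most κg/m_C. So the excesses in one class sum to at most κg.

Now take positive parts in (8), use subadditivity, multiply by u_e, and sum over the owned arcs. For unowned arcs use convexity, and for ℓ use that it is affine. With (A1), this gives

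$$(\Omega+\varepsilon R)F(\hat y)\le\sum_t\omega_tV_t+\kappa\sum_CF(y^C)+2\varepsilon Rg\le\sum_t\omega_tV_t+\varepsilon RF^*+3\varepsilon Rg.\tag{9}$$

*Combining the bounds.* From (7) and (9),

$$(\Omega+\varepsilon R)\big(F(\hat y)-F^*\big)+\sum_t\omega_t\Big((\pi_t+\varepsilon g)+\Gamma_t/2+\operatorname{gap}(x_t,y^*)\Big)\le8\varepsilon Rg=\frac{Rg}{8}.$$

Convexity gives π_t ≥ Π(y_t) − Π(y\*) ≥ −εg, so every term on the left is nonnegative.

An iteration with ω_t < 1 has ω_tΓ_t = g. There are thus at most R/4 such iterations, and Ω ≥ R/2. It follows that F(ŷ) − F\*, 𝔼π_t and 𝔼gap(x_t, y\*) are all at most g/4. Since gap is affine in its first argument, claims 1 and 3 follow.

Finally, ŷ = (1 − λ)ȳ + λy° with λ ≤ 2ε < 1/8. So y′ and y″ are convex combinations of ŷ and y° that give y° weight at most 1/4. Since F(y°) ≤ F\* + g, both have value at most F\* + g/2. The identity ȳ = 2y′ − y″ is immediate. ∎

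## 4 Constructing Frames

In this section we turn an accurate g-frame into an accurate (g/2)-frame. All calls to Algorithm 1 use the old frame.

We begin with one call for Π = 0, and round each x̄_e to the nearer of 0 and u_e. Rounding at most doubles each term of the gap. So the new guess x¹ satisfies gap(x¹, y\*) ≤ g/2. In the rest of this section, arcs and the functions b_e refer to x¹.

We then create classes one at a time. Let E′ be the set of arcs not yet owned by a new class, and let m′ = |E′|.

**Lemma 4.1.** *Suppose m′ > N. By publishing O(N) edges, calling Algorithm 1 once, and making O(1) summing steps, we obtain a class C with m_C = m′ and A_C ⊆ E′. With probability 1 − O(L⁻⁵), and provided the sparsifying steps succeed, it satisfies (F1)–(F3), (A1) and (A2) for the parameter g/2, and it owns at least m′/(256L²) arcs.*

*Proof.* For e ∈ E′, put

$$\rho_e=\frac{g}{2u_em'},\qquad s_e(y)=\frac{b_e(y)}{\rho_e},\qquad s_e^*=s_e(y^*).$$

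The *radius of e at y* is the power of two r with r/2 < |b_e(y)| + ρ_e ≤ r. The *capacity scale* of e is ⌊log₂u_e⌋. Each takes at most L values for y ∈ 𝒴.

**Step 1: Sampling.** Publish a sample H that contains each arc of E′ independently with probability p = N/m′. Let K = L⁵.

Call a subset of E′ *simple* if there are a point y ∈ 𝒴, a radius, a capacity scale, a partition of V and a set Z ⊆ V that describe it as follows. It consists of the arcs that have this radius at y, have this capacity scale, lie inside a part, and avoid Z.

We claim that with probability 1 − O(1/K):

- (i) N/2 ≤ |H| ≤ 2N;
- (ii) Σ_{e∈H} (s\*_e)₊ ≤ KN;
- (iii) |H ∩ A| ≤ 2p|A| + O(nL) for every simple set A.

Statement (i) is a Chernoff bound. The sum in (ii) has expectation N·gap(x¹, y\*)/(g/2) ≤ N, so Markov's inequality applies.

For (iii), fix a radius. The set of arcs with this radius at y depends only on the position of y relative to 4m′ hyperplanes in ℝⁿ. There are at most (8m′ + 1)ⁿ such positions. Hence there are exp(O(nL)) simple sets. For a fixed A, we have 𝔼exp(|H ∩ A|) ≤ exp(2p|A|), so Pr[|H ∩ A| > 2p|A| + z] ≤ e^{−z}. A union bound gives (iii).

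**Step 2: The barrier.** Let φ(s) = s for s ≥ 0 and φ(s) = −ln(1 − s) for s < 0. This function is convex, with φ′(s) = 1/(1 + s₋). Put

$$\Pi(y)=\frac{\varepsilon g}{2KN}\sum_{e\in H}\big(\varphi(s_e(y))+L\big).$$

On 𝒴 we have |s_e| ≤ 6W⁹, so Π ≥ 0 there. By (i) and (ii), Π(y\*) ≤ εg. Run Algorithm 1 with this Π, and write s_e for the random variable s_e(y_t).

For all real s and s\*,

$$\varphi'(s)(s-s^*)\ge s_+-1-s^*_++\frac{s^*_-}{1+s_-}.$$

Combining this with Theorem 3.2(3), (i), (ii) and Jensen's inequality gives

$$\sum_{e\in H}\Big(\mathbb E(s_e)_++\frac{(s_e^*)_-}{1+\mathbb E(s_e)_-}\Big)=O(KN).\tag{10}$$

**Step 3: Choosing a base point.** Keep the ⌈|H|/2⌉ arcs of H with the smallest 𝔼(s_e)₊. By (10), each of them has 𝔼(s_e)₊ = O(K). Since s_e is affine, Theorem 3.2(2) gives

$$\mathbb E(s_e)_-=\mathbb E(s_e)_+-2s_e(y')+s_e(y'')\le O(K)+3\max\big(|s_e(y')|,|s_e(y'')|\big).$$

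Group these arcs by three features: which of y′ and y″ attains the maximum, the radius at that point, and the capacity scale. Let H′ be the largest group, so |H′| ≥ N/(8L²). Let y^C be its point and r_C its radius. Then F(y^C) ≤ F\* + g/2, as (A1) requires.

For e ∈ H′ we have 1 + 𝔼(s_e)₋ = O(K)·r_C/ρ_e and ρ_e ≤ r_C. So (10) and (ii) give Σ_{e∈H′}|b_e(y\*)| = O(K²Nr_C). Also |b_e(y^C)| ≤ r_C on H′. With z = y\* − y^C, it follows that

$$\sum_{vw\in H'}|z_v-z_w|=O(K^2Nr_C).\tag{11}$$

**Step 4: Choosing the arcs.** Let 𝒫_C be the partition that Lemma 2.2 gives for H′. Let A′ consist of the arcs of E′ that have radius r_C at y^C, have the capacity scale of H′, and lie inside a part. Then |H′ ∩ A′| ≥ N/(16L²). Define

$$Z=\{v:\ \deg_{A'}(v)>64L^2\deg_{H'}(v)/p\},$$

and let A_C consist of the arcs of A′ that avoid Z.

The H′-degrees in Z sum to at most 2m′p/(64L²) = N/(32L²). Hence |H ∩ A_C| ≥ N/(32L²). The set A_C is simple and N = nL⁴, so (iii) gives

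$$|A_C|\ge\frac{m'}{128L^2}\ge n.$$

Thus (F1) and (F2) hold.

Let O_C consist of the arcs of A_C whose two ports both have degree at least m′/(Λn). This gives (F3). It excludes at most 2m′/Λ arcs, so |O_C| ≥ m′/(256L²).

It remains to check (A2). If i is a port at a vertex v, then v ∉ Z, and so deg_{H′}(v) ≥ 1. Since m′/n = L⁴/p, we get

$$\deg(i)+m'/n\le 2L^4\deg_{H'}(v)/p.$$

Take h\* from Lemma 2.2 applied to z. By (11),

$$\sum_i\big(\deg(i)+m'/n\big)|w_i^*|=O\big(L^5K^2Nr_C/p\big)=O(L^{15})\,m'r_C\le\Lambda m'r_C. \qquad ∎$$

We apply Lemma 4.1 until m′ ≤ N, and then publish the remaining arcs. This creates O(L³) ≤ Λ classes and completes the accurate (g/2)-frame.

**Lemma 4.2.** *An accurate W⁵-frame can be built with Õ(1) summing steps and by publishing at most N edges.*

*Proof.* Take x⁰ = 0. While m′ > N, form a class with y^C = 0, m_C = m′ and 𝒫_C = {V}. Define radii as in (F2) with g = W⁵. Let A_C be a largest set of unowned arcs with a common radius and capacity scale, so that |A_C| ≥ m′/L². Define O_C as in Step 4 above. Again O(L³) classes suffice, and (F1)–(F3) hold.

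All gaps are at most 3W⁴ on 𝒴, which gives (A1). With h\* = 0, the sum in (A2) is at most 4m_CW², while r_C ≥ W³. ∎

## 5 Minimum Cost Maximum Flow

We first show that a sufficiently accurate frame determines the exact optimum.

**Lemma 5.1.** *In an accurate g-frame with g ≤ W⁻⁵, every owned edge satisfies x⁰_e = x\*_e.*

*Proof.* Suppose e is not free and x⁰_e ≠ x\*_e. By Lemma 2.4, e contributes at least 1/n to gap(x⁰, y\*). This contradicts (A1). So it suffices to show that no class contains a free edge.

A class C has at least n arcs, and the free edges form a forest. Hence A_C contains a non-free edge e. By Lemma 2.4, (2) and (A2),

$$1/n\le|b_e(y^*)|\le(1+\Lambda m_C)\,r_C\le2W^2r_C.$$

So r_C ≥ 1/(2W³).

Suppose A_C also contains a free edge e′. Since x\* is integral, |b_{e′}(y^C)| ≤ gap(x\*, y^C) ≤ g. Now (F2) gives r_C < 4g ≤ 4W⁻⁵, a contradiction. ∎

**Theorem 1.2 (Restated).** *For every integer 1 ≤ R ≤ √n, a minimum cost maximum s-t flow can be computed with high probability in Õ(R) steps, with volume Õ(nR + n²/R²) and peak load Õ(n/R).*

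*Proof.* Replace R by max(R, Λ²), which affects only logarithmic factors. One run of the algorithm is as follows.

1. Perturb the costs by Lemma 2.3, and build the frame of Lemma 4.2.
2. Halve g as in Section 4 until g ≤ W⁻⁵.
3. Let every vertex write the net flow of x⁰ over its owned edges.
4. Compute the cheapest completion to a circulation on the unowned edges, all of which are public.

If no random event fails, Lemma 5.1 and uniqueness show that the result is x\*.

There are O(L) halvings, and so O(L⁴) applications of Lemma 4.1. Together they fail with probability O(1/L). Lemma 2.3 fails with probability at most 1/10, and all sparsifying steps succeed with high probability. So a run succeeds with probability at least 1/2.

A successful run makes Õ(1) calls to Algorithm 1. Outside these calls, it makes Õ(1) summing steps and publishes Õ(1) sets of Õ(n) edges. Those sets contribute peak load Õ(√n) ≤ Õ(n/R). By Theorem 3.2, the run stays within the claimed bounds. We abandon any run that would exceed them, or in which a step is undefined.

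Perform O(log n) independent runs. One summing step checks feasibility and computes the original cost of each result. We output the cheapest feasible result. ∎

*Proof of Theorem 1.1.* Take R = ⌊n^{1/3}⌋. There are Õ(n^{1/3}) steps, and the volume is Õ(n^{4/3}).

Before each step, the vertices announce the lengths of their messages. This fixes a numbering of all O(log n)-bit words to be written. The pooled BCC writes n words per round. In the Congested Clique, the j-th word of each batch of n words is sent to vertex j, which forwards it to everybody. This takes two rounds per batch. In both models the total is Õ(n^{1/3}) rounds. ∎

*Proof of Corollary 1.3.* With messages of B log n bits, the number of BCC rounds is Õ(R + n/(RB)). Choosing R = ⌊√(n/B)⌋ proves the first part.

For the second part, the streaming algorithm stores the blackboard. For R ≤ n^{1/3}, this takes Õ(n²/R²) bits. An edge quantity can be evaluated when its edge arrives. So a summing or publishing step takes one pass. A sparsifying step also takes one pass and Õ(n) further bits, by the standard merge-and-reduce construction [McG14] with the sparsifiers of [BSS12]. The final flow on an edge is an edge quantity, and it is reported in one more pass. ∎

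## 6 Conclusion

We have shown that Õ(n^{1/3}) rounds of O(n log n) broadcast bits suffice for exact minimum cost flow. This bears on the lower bound question of [FV22]. A BCC lower bound polynomially above n^{1/3} cannot come from counting only the total number of bits written per round. It would have to use the limit on each individual vertex.

Publishing edges is the only part of our algorithm that exceeds that limit by more than logarithmic factors. The difficulty is that a small dense subgraph may have to reveal all of its edges at once. It remains open whether this can be avoided, which would give Õ(n^{1/3}) rounds in the BCC itself. It is also open whether the streaming algorithm can keep its number of passes with only Õ(n) space.

## References

- [ALOW17] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS 2017.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
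- [BSW26] J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547.
- [CKMST11] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
- [CMTV17] M. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS 2017.
- [DKO14] A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC 2014.
- [DS08] S. Daitch, D. Spielman. Faster approximate lossy generalized flow via interior point algorithms. STOC 2008.
- [FV22] S. Forster, T. de Vos. The Laplacian paradigm in the Broadcast Congested Clique. PODC 2022. arXiv:2205.12059.
- [HLMT26] G. Hoppenworth, G. Z. Li, S. Mahabadi, J. Tarnawski. Semi-streaming reachability and shortest paths in n^{1/3+o(1)} passes. arXiv:2611.05061.
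- [KS01] A. Klivans, D. Spielman. Randomness efficient identity testing of multivariate polynomials. STOC 2001.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
- [LG16] F. Le Gall. Further algebraic algorithms in the congested clique model and applications to graph-theoretic problems. DISC 2016.
- [LPPP05] Z. Lotker, B. Patt-Shamir, E. Pavlov, D. Peleg. Minimum-weight spanning tree construction in O(log log n) communication rounds. SIAM J. Comput., 2005.
- [LS14] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS 2014.
- [McG14] A. McGregor. Graph stream algorithms: a survey. SIGMOD Record, 2014.
- [Nan14] D. Nanongkai. Distributed approximation algorithms for weighted shortest paths. STOC 2014.
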